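# Output distributions of one-dimensional random quantum circuits are efficiently learnable up to logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a classical algorithm that learns the output distribution of a one-dimensional brickwork circuit of independent Haar random two-qubit gates from computational basis samples alone. For circuits of known depth $d$ on a ring of $n$ qubits, we prove the following.

- With probability $1-\delta$, the algorithm returns a generator and an evaluator for a distribution within total variation distance $\epsilon$ of the target. It runs in time $\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$.
- It can be run with non-adaptive statistical queries, each involving $O(d+\log(n/\epsilon\delta))$ consecutive bits.
- Together with the lower bound of Nietner et al., this shows that average-case learning to small constant error is efficient in the statistical query model if and only if $d=O(\log n)$.

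The main ingredient is a structural result. With high probability, every signal that crosses a cut of the circuit is either erased by the measurement of a short window of outputs, or is visible in that window with a loss of only $2^{O(d)}$. The learner is improper, and the degree of its polynomial running time is a very large constant.

## 1 Introduction

A quantum circuit measured in the computational basis is a source of classical data. Whether that source can be reproduced from its data is a basic question about quantum generative models. Nietner, Ioannou, Sweke, Kueng, Eisert, Hinsche and Haferkamp [NIS+25] studied it for random brickwork circuits. They proved that statistical query algorithms need superpolynomial resources at depth $\omega(\log n)$, and they left the remaining depths open. This work answers their question:

> *Can the output distribution of a generic one-dimensional circuit of logarithmic depth be learned in polynomial time?*

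There are reasons to expect a negative answer. At depth $C\log n$ with $C$ large, the marginal on any half of the qubits is polynomially close to uniform, while the whole distribution is on average far from uniform. Joining local marginals into a Markov chain therefore fails (Remark 3). A search over the gates in a single light cone is already superpolynomial. The distribution is a matrix product of polynomial bond dimension, but so are noisy parities. Finally, a learner holding classical samples can neither change the measurement basis nor undo a gate.

We show that the answer is nevertheless positive. The small deviations of the local marginals from uniform determine the whole distribution, and regularized linear regression recovers it.

### 1.1 Set-up

**Random quantum circuits:** We use the ensemble of [NIS+25]. An even number $n$ of qubits lie on a ring and start in $|0^n\rangle$. The circuit $U$ has $d$ brickwork layers of independent Haar random gates in $\mathrm U(4)$. Its output distribution is $P_U(x)=|\langle x|U|0^n\rangle|^2$.

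**Access:** The learner knows $n$, $d$ and the order of the qubits. It receives either independent samples from $P_U$ or answers to statistical queries.

**Average case learning:** The learner must describe a distribution that is $\epsilon$-close to $P_U$, for all but a small fraction of the circuits. The description need not be a quantum circuit. Ours is a classical algorithm that both samples strings and evaluates their probabilities.

### 1.2 Our results

**Informal Theorem 1:** *For one-dimensional Haar random brickwork circuits on a ring, the following hold.*

1. ***Any depth:*** *With probability $1-\delta$, the distribution $P_U$ can be $\epsilon$-learned classically in time $\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$, from samples or from local statistical queries (Theorem 7).*
2. ***Threshold:*** *For small constant $\epsilon$ and success probability $9/10$, polynomially many statistical queries of inverse polynomial tolerance suffice exactly when $d=O(\log n)$ (Corollary 8).*

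The hardness direction in the second item is from [NIS+25]. Our contribution is the algorithm and its analysis.

To state the structural result, read the circuit from left to right. It then becomes a machine with $d-1$ memory qubits that emits two measured bits per step. Let $K_x$ be the Kraus operator on the memory for the outcome string $x$ of $w$ steps.

**Informal Theorem 2** (informal version of Theorem 2)**:** *For Haar random gates and some $w=O(d+\log(1/\eta))$, with probability $1-\eta$, every Hermitian operator $\sigma$ on the memory satisfies*
$$
\sum_x\|K_x\sigma K_x^\dagger\|_1\le 2^{O(d)}\sum_x|\operatorname{tr}K_x\sigma K_x^\dagger|+\eta\|\sigma\|_1 .
$$

Take $\sigma$ to be the difference of two states. The left side measures how well they can be distinguished using the $w$ outcomes and full quantum access to the remaining memory. The sum on the right uses the outcomes only. We call this property *local visibility*.

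### 1.3 Related work

**Learning output distributions:** Worst-case hardness for local circuits was studied in [HIN+23], and average-case hardness in [NIS+25]. One-dimensional distributions of bounded Markov length can be learned by joining marginals on $O(\log n)$ bits [KZN+26]. Remark 3 shows that this method fails at large logarithmic depth. We know of no earlier polynomial-time learner in that regime.

**Learning with quantum access:** Matrix product states can be learned from copies [CPF+10], as can states prepared by constant-depth lattice circuits [HLB+24, LL25]. Fefferman, Ghosh and Zhan [FGZ24] learn random circuits of logarithmic depth by querying the unitary. Arunachalam, Huang and Sinha [AHS26] achieve time $\mathrm{poly}(n,2^d)$ from copies of the output state, in any fixed dimension, when the gates come from a public random set of polynomial size. The last two algorithms recover the circuit by physically undoing gates. Our goal is only the distribution, but our data come from one fixed basis and our gates are continuous.

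**Spectral algorithms:** Our reconstruction formula is a regularized version of those used for hidden Markov models [HKZ12] and matrix product operators [BGCP13, FGL+23]. The error bounds in [HKZ12, FGL+23] depend on a smallest singular value. Some assumption is expected to be necessary, because of noisy parities [MR05], unless conditional samples are available [KKMZ23, LM24]. Local visibility is a relative of the observability assumption of [GMR22]. We prove it for random circuits, and we need no lower bound on singular values.

**Random circuits and projected ensembles:** The sideways view of a circuit appears in [SSV+05, NLD+22]. Our second moment bounds use the domain wall method [NVH18, Hun19, BCG21, DHB22] and the Pauli Markov chain [HL09]. The idea that post-measurement ensembles take a universal form underlies work on Scrooge ensembles [MS25, LMSG26]. Lemma 4 is a two-copy statement in this spirit, for a single draw of the circuit. Its proof uses the swap identity behind the quantum MacWilliams identities [SL97, Rai98] and the randomized measurement estimator of purity [EVRZ19].

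### 1.4 Proof overview

#### 1.4.1 Proving local visibility

Operators on the memory form a space of dimension $4^{d-1}$, whereas $O(d)$ steps contain only $O(d^2)$ gates. There is too little randomness for a union bound over $\sigma$. We show instead that the measurement produces essentially one covariance, whatever the input.

Let $T_Z(\sigma)$ be the Fourier coefficients of $x\mapsto K_x\sigma K_x^\dagger$ over $m=O(d)$ steps, and consider
$$
\Gamma(\sigma)=\sum_Z h(Z)\,T_Z(\sigma)\otimes T_Z(\sigma).
$$
The positive weights $h$ slightly favor high degrees. A swap identity rewrites $\Gamma$ as a signed sum over all Pauli strings. Strings with a long gap factorize by the light cone. The remaining strings cancel up to $e^{-\Omega(m)}$ (Lemma 3).

It follows that $\Gamma(\sigma)\approx a(\sigma)B$ for a scalar $a(\sigma)$ and a covariance $B$ that does not depend on $\sigma$ (Lemma 4). The next $d$ steps use fresh gates, and they only have to detect this one $B$ (Lemma 5). The bias in $h$ is small enough that removing it costs less than the cancellation gains (Lemma 6).

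#### 1.4.2 From visibility to learning

We cut the ring into arcs. Visibility at both ends of an arc shows that its transfer matrix factors, up to a small error, through two short windows. The middle factor has norm $2^{O(d)}$, independently of the accuracy $\eta$. Regularizing a pseudoinverse at scale $\eta$ then costs only $2^{O(d)}\eta$ per cut, and these errors essentially add.

### 1.5 Discussion and future work

For this ensemble, logarithmic depth is the boundary of efficient statistical query learning. Several questions remain.

1. Our constants are far from practical. For example, the proof uses windows of more than $2\cdot10^5d$ steps. What is the optimal exponent?
2. Can one efficiently find a depth-$d$ circuit with approximately the right output distribution?
3. Theorem 7 gives quasipolynomial time at polylogarithmic depth. Whether general sample-based algorithms can beat the statistical query lower bound is open.
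4. Our argument is one-dimensional. It says nothing about logarithmic depth on higher-dimensional lattices.

## 2 Notation and preliminaries

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Frobenius and operator norms. For a linear map on matrices, $\|\cdot\|_F$ is its Frobenius norm and $\|\cdot\|_{1\to1}$ is the induced trace norm. All implicit constants are universal.

### 2.1 Statistical query learning

A statistical query to $P$ is a function $\phi:\{0,1\}^n\to[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\mathbf E_{x\sim P}\phi(x)$. By Hoeffding's inequality, $O(\tau^{-2}\log(q/\delta))$ samples answer $q$ non-adaptive queries with probability $1-\delta$.

We use the following result only for Corollary 8.

**Lower bound** ([NIS+25, Lemma 1 and Section 5])**:** *Let $\tau\le\epsilon\le1/20$ and $d\ge\log n/\log(5/4)$. A deterministic algorithm that $\epsilon$-learns $P_U$ with probability at least $9/10$ over $U$, using $q$ queries of tolerance $\tau$, satisfies*
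$$
q+1=\Omega\big(\tau^2\min\{(5/4)^d/n,\;2^n\}\big).\tag{1}
$$

Their appendix extends this to probabilistic and quantum algorithms whose internal success probability is a constant above $1/2$.

### 2.2 Random quantum circuits

Write $n=2N$. Label the gates $g_{j,t}$, with $j\in\mathbb Z_N$ and $1\le t\le d$, so that for $t\ge2$ the gate $g_{j,t}$ acts on the right output of $g_{j-1,t-1}$ and the left output of $g_{j,t-1}$. The two outputs of $g_{j,d}$ form *site* $j$, with outcomes in $\mathsf A=\{0,1\}^2$. The forward light cone of $g_{j,t}$ consists of the sites $j,\dots,j+d-t$.

**Definition 1** (Windows and blocks)**:** The gates $g_{j,1},\dots,g_{j,d}$ form *diagonal* $j$. It receives $d-1$ wires from diagonal $j-1$ and two fresh qubits. It emits site $j$ and passes $d-1$ wires to diagonal $j+1$. These wires form the *memory* $\mathcal H$, of dimension $D=2^{d-1}$.

A *window* $W$ consists of $m$ consecutive diagonals. It defines an isometry
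$$
V=\sum_{x\in\mathsf A^m}|x\rangle\otimes K_x:\quad\mathcal H\to(\mathbb C^4)^{\otimes m}\otimes\mathcal H .
$$
A *block* is a window of $d$ diagonals.

Until Section 4 we consider windows on their own, with independent Haar random gates. The backward light cone of the memory leaving a block does not meet the memory entering it. Hence each block has a *reset state* $\rho$, depending only on its own gates, such that
$$
\sum_xK_x\sigma K_x^\dagger=\operatorname{tr}(\sigma)\,\rho\qquad\text{for all }\sigma.\tag{2}
$$

Let $S$ denote the swap of two copies of a system. Since $S_WS_{\mathcal H}V^{\otimes2}=V^{\otimes2}S_{\mathcal H}$, we have
$$
S_WV^{\otimes2}=S_{\mathcal H}V^{\otimes2}S_{\mathcal H}.\tag{3}
$$

### 2.3 Pauli strings

A Pauli string $Q$ on $W$ assigns one of the 16 two-qubit Pauli operators to each site. Its support is the set of sites where it is not the identity, and $|Q|$ is the size of the support. We reserve the letter $Z$ for strings that are diagonal in the computational basis. A fraction $5^{-|T|}$ of the strings with support $T$ are diagonal. Define
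$$
T_Q(\sigma)=\operatorname{tr}_W\big[(Q\otimes I)V\sigma V^\dagger\big].
$$
This map preserves Hermiticity and does not increase the trace norm.

If $W$ is a union of blocks, we call $Q$ *connected* when its support meets every block. We write $\langle Q\rangle=\operatorname{tr}T_Q(\rho)$, where $\rho$ is the reset state of a further random block preceding $W$.

Throughout, $k=2\cdot10^5$, and $d_0$ is a sufficiently large universal constant.

**Lemma 1** (Second moments)**:** *Let $d\ge d_0$, let $W$ consist of $b\le k$ blocks, and put $m=bd$. Take either $e(Q)=\mathbf E\langle Q\rangle^2$ and $L=1$, or $e(Q)=\mathbf E\|T_Q\|_F^2$ and $L=16^d$. Then $e(Q)$ depends only on the support of $Q$, and for all $\lambda\in[0.19,0.2]$,*
$$
\sum_Q5^{-|Q|}e(Q)\le3L,\qquad \sum_{Q\ \mathrm{connected}}\lambda^{|Q|}e(Q)\le3L\Big(\frac{1+15\lambda}4\Big)^m.\tag{4}
$$

The proof is in Appendix A.

## 3 Local visibility of random quantum circuits

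For a window with Kraus operators $K_x$, define
$$
u(\sigma)=\sum_x\|K_x\sigma K_x^\dagger\|_1,\qquad v(\sigma)=\sum_x|\operatorname{tr}K_x\sigma K_x^\dagger|.
$$
Extending the window to the right cannot increase $u$ and cannot decrease $v$.

**Theorem 2** (Formal version of Informal Theorem 2)**:** *Let $d\ge1$, $\eta\in(0,1/2]$ and $\Lambda=2\cdot4^{kd}$. There is a length $w=O(d+\log(1/\eta))$ such that, with probability at least $1-\eta$, a Haar random window of $w$ diagonals satisfies*
$$
u(\sigma)\le\Lambda\,v(\sigma)+\eta\|\sigma\|_1\qquad\text{for all Hermitian }\sigma.\tag{5}
$$

**Remark 1:** The factor $\Lambda$ does not depend on $\eta$. The error analysis in Section 4 relies on this.

### 3.1 Cancellation among connected strings

Put $\gamma=e^{-0.0008d}$. Let $\mathrm{nd}(Q)$ be the number of sites at which $Q$ is not diagonal, and set $h'(Q)=(-1/100)^{\mathrm{nd}(Q)}$. On two copies of one site we use the operators
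$$
C=\sum_ZZ\otimes Z=4\sum_{x\in\mathsf A}|xx\rangle\langle xx|,\qquad S=\frac14\sum_QQ\otimes Q .
$$
They satisfy $CS=C$.

**Lemma 3** (Cancellation)**:** *Let $W$ consist of $b$ blocks, and let $g$ be the tensor product of its last-layer gates. Let $\omega=g\omega_0g^\dagger$, where $\omega_0\succeq0$ is a random operator on the sites of $W$ that is independent of $g$. Suppose that $e(Q)=\mathbf E(\operatorname{tr}Q\omega)^2$ satisfies (4) with some $L$. Then*
$$
F(\omega)=\sum_{Q\ \mathrm{connected}}h'(Q)(\operatorname{tr}Q\omega)^2
$$
*satisfies $\mathbf E|F(\omega)|\le3L\gamma^{2b}$.*

*Proof.* Independently of the circuit, choose a set $R$ that contains each site independently with probability $1/25$. Let
$$
F_R=\sum_{\substack{Q\text{ connected}\\ Q\text{ diagonal outside }R}}(-1/4)^{\mathrm{nd}(Q)}(\operatorname{tr}Q\omega)^2 .
$$
Then $F(\omega)=\mathbf E_RF_R$.

We first study one site of $R$. Its non-identity Pauli operators contribute
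$$
\Delta=(C-I)-\tfrac14(4S-C)=5\sum_x|xx\rangle\langle xx|-(I+S).
$$
This operator is supported on the 10-dimensional symmetric subspace. There it has eigenvalue $3$ with multiplicity four and $-2$ with multiplicity six, so $\|\Delta\|_2^2=60$. Its partial trace vanishes.

The operators on the symmetric subspace with vanishing partial trace form an irreducible representation of $\mathrm U(4)$, of dimension $100-16=84$. By Schur orthogonality, a Haar random conjugate of $\Delta$ has mean zero, and its covariance operator is $60/84=5/7$ times a projector. Covariances of independent sites tensorize. Thus, for a set of sites $T$, a fixed operator $X$, and $g_T$ the product of the last-layer gates on $T$,
$$
\mathbf E_{g_T}\big|\operatorname{tr}\big(\Delta^{\otimes T}g_T^{\otimes2}Xg_T^{\dagger\otimes2}\big)\big|^2\le(5/7)^{|T|}\|X\|_2^2.\tag{6}
$$

Now fix $R$. For $T\subseteq R$, let $\mathcal Z_T$ be the set of diagonal strings $Z$ on $R^c$ for which $T\cup\operatorname{supp}Z$ meets every block. Define
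$$
\omega_{Z,T}=4^{-|T|}\sum_{\operatorname{supp}Q=T}\operatorname{tr}[(Z\otimes Q)\omega]\,Q,\qquad a_T=\sum_{Z\in\mathcal Z_T}\|\omega_{Z,T}\|_2^2 ,
$$
where $\omega_{Z,T}$ is an operator on the sites $T$. Grouping strings by their support in $R$ gives
$$
F_R=\sum_{T\subseteq R}\operatorname{tr}\Big(\Delta^{\otimes T}\sum_{Z\in\mathcal Z_T}\omega_{Z,T}\otimes\omega_{Z,T}\Big).
$$
The gates $g_R$ act on $\omega_{Z,T}$ only through conjugation by $g_T$. So $a_T$ does not depend on $g_R$. Moreover, terms with different $T$ are orthogonal, as one sees by averaging over a gate in the symmetric difference. By (6),
$$
\mathbf E_{g_R}F_R^2\le\sum_T(5/7)^{|T|}a_T^2.\tag{7}
$$

Positivity lets us remove one factor of $a_T$. The operator $\omega_{Z,T}$ is an orthogonal projection of $\operatorname{tr}_{T^c}(Z\omega)$. For $x\in\mathsf A^{R^c}$, put $\omega_x=\operatorname{tr}_{R\setminus T}\langle x|\omega|x\rangle\succeq0$. Two uses of Parseval's identity give
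$$
a_T\le4^{|R^c|}\sum_x\|\omega_x\|_2^2\le4^{|R^c|}\sum_x(\operatorname{tr}\omega_x)^2=\sum_{Z\text{ on }R^c}(\operatorname{tr}Z\omega)^2=:c_R .
$$
Insert this in (7) and apply Cauchy–Schwarz over the remaining randomness, including $R$:
$$
\mathbf E|F(\omega)|\le(\mathbf Ec_R)^{1/2}\Big(\mathbf E\sum_T(5/7)^{|T|}a_T\Big)^{1/2}.\tag{8}
$$

By Haar invariance, $e(Q)$ depends only on the support. Hence $\mathbf Ec_R\le\sum_Q5^{-|Q|}e(Q)\le3L$. In the second factor of (8), a support site outside $R$ has weight $1/5$, the fraction of diagonal choices. A support site inside $R$ has weight $(5/7)/4=5/28$. The second expectation therefore equals $\sum_{Q\text{ connected}}\lambda^{|Q|}e(Q)$, where
$$
\lambda=\frac{24}{25}\cdot\frac15+\frac1{25}\cdot\frac5{28},\qquad\frac{1+15\lambda}4=1-\frac9{2800}.
$$
By (4), $\mathbf E|F(\omega)|\le3L(1-9/2800)^{bd/2}\le3L\gamma^{2b}$. $\square$

The gain in this lemma comes from the strict inequality $5/28<1/5$.

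### 3.2 Loss of memory in two copies

Let $W$ consist of $k$ blocks, so that $m=kd$. For Hermitian $\sigma$, define
$$
h(Z)=1.01^{|Z|}\,0.97^{m-|Z|},\qquad\Gamma(\sigma)=\sum_Zh(Z)\,T_Z(\sigma)\otimes T_Z(\sigma),\qquad a(\sigma)=\sum_Zh(Z)\|T_Z(\sigma)\|_2^2 .
$$
Note that $\sum_Zh(Z)=4^m$ and $a(\sigma)=\operatorname{tr}(S\,\Gamma(\sigma))$.

**Lemma 4** (One covariance for all inputs)**:** *Let $d\ge d_0$. With probability at least $1-4k^2\gamma$, there is an operator $B=\sum_i\sigma_i\otimes\sigma_i$, with $\sigma_i$ Hermitian and $\sum_i\|\sigma_i\|_2^2=1$, such that*
$$
\|\Gamma(\sigma)-a(\sigma)B\|_1\le\xi:=4^k\,2^{24d}\gamma^{k-1}
$$
*for every Hermitian $\sigma$ with $\|\sigma\|_1\le1$.*

*Proof.* **Passing to the signed sum.** Let $\mathcal T=\sum_Qh'(Q)\,T_Q\otimes T_Q$. The weights $h$ and $h'$ correspond to the single-site operators $1.01C-0.04I$ and $1.01C-0.04S$, respectively. The first equals the second times $S$. Equation (3) therefore gives
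$$
\Gamma(\sigma)=S\,\mathcal T\big(S(\sigma\otimes\sigma)\big),\qquad a(\sigma)=\operatorname{tr}\mathcal T\big(S(\sigma\otimes\sigma)\big).\tag{9}
$$
The map $\mathcal T$ is a composition $\mathcal T_k\cdots\mathcal T_1$ over the blocks. Separate the identity string of block $j$ from its other strings. By (2),
$$
\mathcal T_j(X)=\operatorname{tr}(X)\,\rho_j\otimes\rho_j+\mathcal Y_j(X).
$$
Write $\mathcal Y_{(i,j]}=\mathcal Y_j\cdots\mathcal Y_{i+1}$, with $\mathcal Y_{(j,j]}$ the identity map. This is the sum of $h'(Q)\,T_Q\otimes T_Q$ over the connected strings on blocks $i+1,\dots,j$.

**Bounding the connected parts.** Put $\kappa=2^{12d}$. We claim that, with probability at least $1-4k^2\gamma$,
$$
\begin{aligned}
|\operatorname{tr}\mathcal Y_{(i,j]}(\rho_i\otimes\rho_i)|&\le\gamma^{j-i}&&\text{for all }1\le i<j\le k,\\
\|\mathcal Y_{(i,j]}\|_{1\to1}&\le\kappa\gamma^{j-i}&&\text{for all }0\le i<j\le k.
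\end{aligned}\tag{10}
$$
Let $b=j-i$, and let $V$ be the isometry of these $b$ blocks. The first quantity is $|F(\omega)|$ for $\omega=\operatorname{tr}_{\mathcal H}V\rho_iV^\dagger$. By Lemmas 1 and 3, its expectation is at most $3\gamma^{2b}$.

For the second, take fixed unit vectors $\psi,\psi'\in\mathcal H$ and let $\omega=\langle\psi'|V|\psi\rangle\langle\psi|V^\dagger|\psi'\rangle$. Then $\operatorname{tr}Q\omega=\langle\psi'|T_Q(|\psi\rangle\langle\psi|)|\psi'\rangle$, whose square is at most $\|T_Q\|_F^2$. Given two operators $\omega,\omega'$ of this form, apply Lemma 3 to each with $L=16^d$, and to their sum with $L=4\cdot16^d$. Polarization gives
$$
\mathbf E\Big|\sum_{Q\text{ connected}}h'(Q)\operatorname{tr}(Q\omega)\operatorname{tr}(Q\omega')\Big|\le9\cdot16^d\gamma^{2b}.
$$
Every matrix unit is a combination of pure states whose coefficients have absolute sum at most 2. So each of the $D^8$ entries of $\mathcal Y_{(i,j]}$, in the basis of matrix units, has expected modulus at most $16\cdot9\cdot16^d\gamma^{2b}$. Summing the entries gives $\mathbf E\|\mathcal Y_{(i,j]}\|_{1\to1}\le\kappa\gamma^{2b}$. Markov's inequality and a union bound prove (10).

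**Contraction on a hyperplane.** Assume (10), and take $d_0$ so large that $\beta:=4\gamma\le1/2$. We show that
$$
\operatorname{tr}\mathcal T(X)=0\quad\Longrightarrow\quad\|\mathcal T(X)\|_1\le2\kappa^2\beta^{k-1}\|X\|_1.\tag{11}
$$
Let $\|X\|_1=1$, and put $X_j=\mathcal T_j\cdots\mathcal T_1(X)$ and $s_j=\operatorname{tr}X_j$. Sorting terms by the last block that carries the identity string,
$$
X_j=\mathcal Y_{(0,j]}(X)+\sum_{i=1}^js_{i-1}\,\mathcal Y_{(i,j]}(\rho_i\otimes\rho_i).\tag{12}
$$
Let $A=\max_{0\le j\le k}|s_j|\beta^{-j}$. Taking the trace of (12) gives
$$
|s_j-s_{j-1}|\le\kappa\gamma^j+\sum_{i=1}^{j-1}\gamma^{j-i}A\beta^{i-1}\le\Big(\frac\kappa8+\frac A3\Big)\beta^{j-1}.
$$
Since $s_k=0$, summing these differences yields $|s_j|\le2(\kappa/8+A/3)\beta^j$ for every $j$. Hence $A\le\kappa$. Now (12) gives
$$
\|X_k\|_1\le\kappa\gamma^k+\kappa^2\sum_{i=1}^k\gamma^{k-i}\beta^{i-1}\le2\kappa^2\beta^{k-1},
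$$
which is (11).

**Choosing $B$.** Let $\sigma_*$ maximize $a$ over Hermitian operators of trace norm at most 1. The maximum is positive, because the identity string contributes a positive amount for any state. Set $B=\Gamma(\sigma_*)/a(\sigma_*)$, which has the required form. By (9), the operator
$$
X=S\Big(\sigma\otimes\sigma-\frac{a(\sigma)}{a(\sigma_*)}\,\sigma_*\otimes\sigma_*\Big)
$$
satisfies $\operatorname{tr}\mathcal T(X)=0$ and $S\,\mathcal T(X)=\Gamma(\sigma)-a(\sigma)B$. As $\|X\|_1\le2$, the lemma follows from (11). $\square$

### 3.3 Detecting a fixed covariance

The next lemma exposes one random gate at a time, as do the anticoncentration arguments of [FGZ24, AHS26].

**Lemma 5:** *Fix Hermitian operators $\sigma_1,\dots,\sigma_r$ on $\mathcal H$ with $\sum_i\|\sigma_i\|_2^2=1$. Let $K_0$ be the Kraus operator of the all-zero outcome of a Haar random block. With probability at least $1-2^{-d}$,*
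$$
f:=\sum_i(\operatorname{tr}K_0\sigma_iK_0^\dagger)^2\ge2^{-21d}.
$$

*Proof.* Fix all gates except those of the last layer. Let $V_0$ be the isometry of the block with its last layer replaced by identities, and let $\chi_i=\operatorname{tr}_{\mathcal H}V_0\sigma_iV_0^\dagger$. By (3) and (2),
$$
\|\chi_i\|_2^2=\operatorname{tr}(\rho^2)\|\sigma_i\|_2^2\ge2^{-d}\|\sigma_i\|_2^2 .
$$
We have $f=\sum_i\langle\Psi|\chi_i|\Psi\rangle^2$, where $\Psi$ is a product of $d$ independent Haar random unit vectors in $\mathbb C^4$.

Consider one such vector $\psi$ and a Hermitian $4\times4$ matrix $X$ with $\|X\|_2=1$ and eigenvalues $\lambda_j$. Then $\langle\psi|X|\psi\rangle$ is distributed as $\sum_j\lambda_j\zeta_j/\sum_j\zeta_j$, where the $\zeta_j$ are independent standard exponential variables. This ratio is independent of its denominator.

The numerator has density at most $1/\max_j|\lambda_j|\le2$, so $\mathbf E|\sum_j\lambda_j\zeta_j|^{-1/2}\le4$. Jensen's inequality gives $\mathbf E(\sum_j\zeta_j)^{-1/2}\ge1/2$. Therefore $\mathbf E|\langle\psi|X|\psi\rangle|^{-1/2}\le8$.

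Let $\mathcal L$ be a nonzero linear map from the 16-dimensional space of Hermitian matrices to a Euclidean space. Its largest singular value is at least $\|\mathcal L\|_F/4$. Projecting onto the top singular direction gives
$$
\mathbf E\|\mathcal L(|\psi\rangle\langle\psi|)\|_2^{-1/2}\le16\,\|\mathcal L\|_F^{-1/2}.
$$
Contract the tensor $(\chi_1,\dots,\chi_r)$ with the $d$ random vectors one at a time, and apply this bound at each step. We obtain $\mathbf Ef^{-1/4}\le16^d\,2^{d/4}$. Markov's inequality finishes the proof. $\square$

### 3.4 From one segment to many

A *segment* is a window of $k+1$ blocks. Call it *good* if
$$
u(\sigma)\le4^{kd}v(\sigma)+2^{-d}\|\sigma\|_1\qquad\text{for all Hermitian }\sigma.\tag{13}
$$

**Lemma 6:** *There is a universal $c>0$ such that, for every $d\ge1$, a Haar random segment is good with probability at least $1-2^{-cd}$.*

*Proof.* **Large depth.** Let $d\ge d_0\ge2k$. Let $W$ be the first $k$ blocks and $m=kd$. The maps $T_Z$ refer to $W$, while $u$ and $v$ refer to the whole segment. We assume three events.

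The first is the conclusion of Lemma 4 on $W$. The second is the conclusion of Lemma 5 for the last block and the resulting $B$, which is independent of that block. The third is
$$
\sum_{Z\text{ connected},\ |Z|\le0.74m}\|T_Z\|_F^2\le2^{5d}e^{-m/4000}.\tag{14}
$$
By Lemma 1 with $\lambda=0.95/5$, the left side of (14) has expectation at most
$$
3\cdot16^d\,(0.9625\cdot0.95^{-0.74})^m\le3\cdot16^de^{-m/4000}.
$$
So all three events hold except with probability $4k^2\gamma+4\cdot2^{-d}$. For large $d_0$ this is at most $2^{-d/1000}$.

Let $\sigma$ be Hermitian with $\|\sigma\|_1=1$, and write $v=v(\sigma)$. Put $E=K_0^\dagger K_0$ for the last block, so that $0\preceq E\preceq I$. For every diagonal $Z$ we have $|\operatorname{tr}(E\,T_Z(\sigma))|\le v$. The first two events give
$$
2^{-21d}a(\sigma)\le a(\sigma)\operatorname{tr}[(E\otimes E)B]\le\operatorname{tr}[(E\otimes E)\Gamma(\sigma)]+\xi\le4^mv^2+\xi.\tag{15}
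$$
Monotonicity of $u$, Cauchy–Schwarz and Parseval's identity give
$$
u(\sigma)^2\le4^mD\sum_{x\in\mathsf A^m}\|K_x\sigma K_x^\dagger\|_2^2=D\sum_Z\|T_Z(\sigma)\|_2^2 .
$$
We cover the strings in the last sum by three classes.

1. *Strings that are not connected.* Such a $Z$ is the identity on some block. Let $Z'$ be its part before that block. By (2) and contractivity, $\|T_Z(\sigma)\|_1\le|\operatorname{tr}T_{Z'}(\sigma)|\le v$. These strings contribute at most $4^mv^2$.
2. *Connected strings with $|Z|\le0.74m$.* Their contribution is bounded by (14).
3. *Strings with $|Z|>0.74m$.* Here $h(Z)\ge(1.01^{0.74}\,0.97^{0.26})^m\ge e^{-0.00056m}$. By (15), these strings contribute at most
$$
e^{0.00056m}\,2^{21d}(4^mv^2+\xi)\le2^{21d}5^mv^2+2^{47d}e^{-m/5000}.
$$
We used $4^k\le2^d$ and $\gamma^{k-1}\le2^de^{-0.0008m}$.

Since $m/5000=40d$, the three bounds together give
$$
u(\sigma)^2\le16^mv^2+2^{49d}e^{-40d}\le16^mv^2+2^{-2d}.
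$$
This implies (13).

**Bounded depth.** For each of the finitely many $d<d_0$, it suffices to show that a segment is good with positive probability. If all gates are identities, the reset state is $|0\rangle\langle0|$. Each $K_x\sigma K_x^\dagger$ is then a multiple of this state, so $u=v$.

With positive probability, the isometry of a random segment is within $2^{-d-2}$ of this one in operator norm. Such a change moves $V\sigma V^\dagger$ by at most $2^{-d-1}\|\sigma\|_1$ in trace norm. It moves each of $u(\sigma)$ and $v(\sigma)$ by at most the same amount, so (13) holds. $\square$

*Proof of Theorem 2.* Let $t=\lceil\log_2(1/\eta)/d\rceil$. Choose a universal integer $\alpha$ with $e\alpha\le2^{c(\alpha-1)-1}$, and take a window of $\alpha t$ segments. Its length is $w=\alpha t(k+1)d=O(d+\log(1/\eta))$. The segments are independent, so fewer than $t$ of them are good with probability at most
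$$
\binom{\alpha t}{t}2^{-cd(\alpha-1)t}\le2^{-dt}\le\eta .
$$
Let $u_i$ be the value of $u(\sigma)$ for the first $i$ segments, with $u_0=\|\sigma\|_1$. Let $v$ be the value of $v(\sigma)$ for the whole window. Always $u_i\le u_{i-1}$. If segment $i$ is good, apply (13) to each operator $K_x\sigma K_x^\dagger$ entering it and sum over $x$. This gives $u_i\le4^{kd}v+2^{-d}u_{i-1}$. With at least $t$ good segments, we conclude that $u_{\alpha t}\le2\cdot4^{kd}v+2^{-dt}\|\sigma\|_1$. $\square$

## 4 Learning random quantum circuits from local marginals

We now turn local visibility into a learning algorithm.

**Theorem 7** (Formal version of the first part of Informal Theorem 1)**:** *Let $n\ge4$ be even, $d\ge1$ and $\epsilon,\delta\in(0,1)$. There is a deterministic classical algorithm, given $n,d,\epsilon,\delta$, with the following properties.*

- *It makes non-adaptive statistical queries, each the indicator of a pattern on $O(d+\log(n/\epsilon\delta))$ consecutive bits.*
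- *Its number of queries, inverse tolerance and running time are $\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$.*
- *With probability at least $1-\delta$ over a depth-$d$ Haar random brickwork circuit $U$ on a ring, and for all valid oracle answers, it returns a generator and an evaluator that are $\epsilon$-close to $P_U$ in total variation distance. Both run within the same time bound.*

*The same guarantee holds from $\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$ independent samples, with the probability taken over the circuit and the samples.*

**Corollary 8** (Threshold)**:** *Fix $\epsilon\le1/20$, and consider $\epsilon$-learning $P_U$ with probability $9/10$ over the same ensemble. This is possible with $\mathrm{poly}(n)$ statistical queries of tolerance $1/\mathrm{poly}(n)$ if and only if $d=O(\log n)$. For $d\ge2\log n/\log(5/4)$, the least achievable value of $(q+1)/\tau^2$ is $2^{\Theta(\min\{d,n\})}$.*

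*Proof.* The lower bounds follow from (1), after decreasing $\tau$ to $\epsilon$ if necessary. The upper bounds follow from Theorem 7 or, for $d>n$, from querying all $2^n$ probabilities. $\square$

**Remark 2:** The corollary concerns the combined cost $(q+1)/\tau^2$. Our tolerance shrinks exponentially with $d$, so we do not determine the number of queries needed at a larger prescribed tolerance.

### 4.1 The algorithm

With $\Lambda$ from Theorem 2, set
$$
\Lambda_1=D^4(3\Lambda^2+D),\qquad\Lambda_2=4D^2\Lambda_1^2 .
$$
Both are $2^{O(d)}$. Let $\eta$ be the largest power of two not exceeding $\min\{\epsilon,\delta\}/(26\Lambda_2n^2)$. Take the corresponding $w$ from Theorem 2, and put
$$
s=2w+d,\qquad\tau=\eta^2\,4^{-4s}.
$$
We first construct a real function $\widehat P$ whose marginals are efficiently computable and which satisfies
$$
\sum_x|\widehat P(x)-P_U(x)|\le\frac\epsilon{2n}.\tag{16}
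$$
If $N<3s$, we query all $4^N$ probabilities, and (16) is immediate.

Otherwise, divide the ring into $p\ge3$ arcs of at least $s$ and fewer than $2s$ sites each. Index the arcs cyclically. Let $x_i$ be the outcome on arc $i$. Let $y_i$ be its first $w$ symbols and $z_i$ its last $w$ symbols.

**Step 1.** Estimate the distributions of all $y_i$ and $z_i$ entrywise to accuracy $\tau$. Replace negative estimates by zero and add $4^{-w}$ to every entry. Call the resulting vectors $\pi_i$ and $\pi_i'$, and also regard them as diagonal matrices. Each has sum at most 3, has entries at least $4^{-w}$, and dominates the corresponding true distribution.

**Step 2.** Estimate entrywise, to accuracy $\tau$, the matrices
$$
A_i[z,y]=\Pr[z_{i-1}=z,\ y_i=y],\qquad C_i(x)[z,y]=\Pr[z_{i-1}=z,\ x_i=x,\ y_{i+1}=y].
$$
Define
$$
H_i=(\pi'_{i-1})^{-1/2}A_i\,\pi_i^{-1/2},\qquad G_i(x)=(\pi'_{i-1})^{-1/2}C_i(x)\,\pi_{i+1}^{-1/2}.
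$$
Hats denote the same matrices computed from the estimates of $A_i$ and $C_i$.

**Step 3.** Set
$$
\widehat H_i^\sharp=(\widehat H_i^{\mathsf T}\widehat H_i+\eta^2I)^{-1}\widehat H_i^{\mathsf T},\qquad\widehat P(x)=\operatorname{tr}\prod_{i=1}^p\widehat H_i^\sharp\,\widehat G_i(x_i).\tag{17}
$$

Each query involves at most $3s$ consecutive sites, and $4^s=\mathrm{poly}(n,2^d,1/\epsilon,1/\delta)$. The square roots cancel around the trace, so factor $i$ in (17) may be replaced by
$$
\big(\widehat A_i^{\mathsf T}(\pi'_{i-1})^{-1}\widehat A_i+\eta^2\pi_i\big)^{-1}\widehat A_i^{\mathsf T}(\pi'_{i-1})^{-1}\widehat C_i(x_i).
$$
By querying with tolerance $\tau/2$ and rounding the answers, we can work in exact rational arithmetic with polynomial bit length. Marginals of $\widehat P$ are obtained by summing inside each factor.

Bounding each norm by the sum of the absolute entries, our choice of $\tau$ gives
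$$
\|\widehat H_i-H_i\|\le\eta,\qquad\widehat G_i(x)=G_i(x)+\eta^2\,\Xi_i(x)\quad\text{with}\quad\sum_x\|\Xi_i(x)\|_1\le1.\tag{18}
$$

### 4.2 Factorization through the windows

The forward light cone of a gate either lies within one arc or crosses exactly one cut. Consider the gates whose cones cross the cut between arcs $i-1$ and $i$. This set is closed under taking predecessors, so it prepares a pure state $\varphi_i$. The state has $d-1$ wires entering each of the two arcs, and those entering arc $i$ are the memory of its first diagonal.

The gates whose cones lie within arc $i$, followed by the measurement, define a POVM $\{E_{i,x}\}_x$ on the two incoming memories.

Fix an orthonormal basis $(O_\mu)$ of Hermitian operators on $\mathcal H$. Define real $D^2\times D^2$ matrices
$$
\Phi_i[\mu,\nu]=\operatorname{tr}[\varphi_i(O_\mu\otimes O_\nu)],\qquad\mathsf E_i(x)[\mu,\nu]=\operatorname{tr}[E_{i,x}(O_\mu\otimes O_\nu)].
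$$
Then
$$
P_U(x)=\operatorname{tr}\prod_{i=1}^p\Phi_i\,\mathsf E_i(x_i).\tag{19}
$$

The first $w$ diagonals of arc $i$ form a window acting on its left memory, with Kraus operators $K_y$. By reflection, its last $w$ sites are emitted by a window acting on its right memory, with Kraus operators $K'_z$. Since $s=2w+d$, both windows consist of gates whose cones lie within the arc, and they share no gate.

The ensemble is invariant under reflection. By Theorem 2, all $2p$ windows satisfy (5) except with probability $2p\eta\le\delta$. We assume this event from now on.

Define
$$
M_i[\mu,y]=\frac{\operatorname{tr}(K_yO_\mu K_y^\dagger)}{\sqrt{\pi_i(y)}},\qquad M_i'[z,\nu]=\frac{\operatorname{tr}(K'_zO_\nu K_z'^\dagger)}{\sqrt{\pi_i'(z)}} .
$$
Summing (19) over the unobserved outcomes gives
$$
H_i=M'_{i-1}\Phi_iM_i,\qquad G_i(x)=M'_{i-1}\Phi_i\,\mathsf E_i(x)\,\Phi_{i+1}M_{i+1}.\tag{20}
$$
The weights $\pi_i,\pi_i'$ ensure that
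$$
\|\Phi_i\|,\quad\|\Phi_iM_i\|,\quad\|M'_{i-1}\Phi_i\|,\quad\|H_i\|\ \le\ 1.\tag{21}
$$
Indeed, $\|\Phi_i\|_2=\|\varphi_i\|_2=1$. Column $y$ of $\Phi_iM_i$ represents a positive operator of trace $\Pr[y_i=y]/\sqrt{\pi_i(y)}$. Hence $\|\Phi_iM_i\|_2^2\le\sum_y\Pr[y_i=y]^2/\pi_i(y)\le1$, and the third bound is symmetric. The fourth is Cauchy–Schwarz with respect to the joint distribution $A_i$.

Introduce the padded matrices
$$
\mathbf M_i=\begin{pmatrix}M_i&\eta I\end{pmatrix},\qquad\mathbf M'_i=\begin{pmatrix}M_i'\\ \eta I\end{pmatrix}.
$$

**Lemma 9** (Factorization)**:** *If both windows of arc $i$ satisfy (5), there are matrices $Y_i(x)$ with*
$$
\mathsf E_i(x)=\mathbf M_iY_i(x)\mathbf M'_i,\qquad\sum_x\|Y_i(x)\|_1\le\Lambda_1 .
$$

*Proof.* Drop the index $i$. Let $f,f'\in\mathbb R^{D^2}$ be unit vectors, and let $\sigma,\sigma'$ be the Hermitian operators they represent. These have trace norm at most $\sqrt D$. After the two windows have acted, the remaining gates of the arc perform a POVM on their outgoing memories. Therefore
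$$
\sum_x|f^{\mathsf T}\mathsf E(x)f'|\le\Big(\sum_y\|K_y\sigma K_y^\dagger\|_1\Big)\Big(\sum_z\|K'_z\sigma'K_z'^\dagger\|_1\Big).
$$
By (5) and $\sum_y\pi(y)\le3$, the first factor is at most
$$
\sqrt3\,\Lambda\|f^{\mathsf T}M\|_2+\eta\sqrt D\le(3\Lambda^2+D)^{1/2}\|f^{\mathsf T}\mathbf M\|_2 .
$$
The second factor is bounded in the same way. Thus
$$
\sum_x|f^{\mathsf T}\mathsf E(x)f'|\le(3\Lambda^2+D)\,\|f^{\mathsf T}\mathbf M\|_2\,\|\mathbf M'f'\|_2.\tag{22}
$$
Both padded matrices have rank $D^2$. Take singular value decompositions $\mathbf M=\sum_\mu s_\mu f_\mu r_\mu^{\mathsf T}$ and $\mathbf M'=\sum_\nu s'_\nu r'_\nu f_\nu'^{\mathsf T}$, and set
$$
Y(x)=\sum_{\mu,\nu}\frac{f_\mu^{\mathsf T}\mathsf E(x)f'_\nu}{s_\mu s'_\nu}\;r_\mu r_\nu'^{\mathsf T}.
$$
Then $\mathbf MY(x)\mathbf M'=\mathsf E(x)$. Applying (22) to each of the $D^4$ pairs $(\mu,\nu)$ gives the norm bound. $\square$

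### 4.3 Bounding the error

We write $P_U$ and $\widehat P$ as products in a common space, with the same outcome-dependent factors. Let $\overline Y_i(x)=Y_i(x)\oplus\Xi_i(x)$, and define
$$
\Omega_i=(\mathbf M'_{i-1}\Phi_i\mathbf M_i)\oplus0,\qquad L_i=\begin{pmatrix}H_i&\eta M'_{i-1}\Phi_i&\eta I\end{pmatrix},\qquad R_i=\begin{pmatrix}H_i\\ \eta\,\Phi_iM_i\\ \eta I\end{pmatrix}.
$$
By (18), (20) and Lemma 9, $\widehat G_i(x)=L_i\overline Y_i(x)R_{i+1}$. Setting $\widehat\Omega_i=R_i\widehat H_i^\sharp L_i$, we obtain the exact identities
$$
P_U(x)=\operatorname{tr}\prod_{i=1}^p\Omega_i\overline Y_i(x_i),\qquad\widehat P(x)=\operatorname{tr}\prod_{i=1}^p\widehat\Omega_i\overline Y_i(x_i).\tag{23}
$$

**Lemma 10:** *For every $i$, we have $\|\widehat\Omega_i-\Omega_i\|\le13\eta$. For every cyclic interval $i,\dots,j$ of at most $p$ arcs,*
$$
\sum_{x_i,\dots,x_j}\big\|\overline Y_i(x_i)\,\Omega_{i+1}\overline Y_{i+1}(x_{i+1})\cdots\Omega_j\overline Y_j(x_j)\big\|_1\le\Lambda_2.\tag{24}
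$$

*Proof.* For the first claim, drop the index. By (21), $\Omega$ is within $3\eta$ of $H\oplus0\oplus0$. A singular value decomposition of $\widehat H$ shows that
$$
\|\widehat H^\sharp\|\le1/\eta,\qquad\|\widehat H\widehat H^\sharp\|\le1,\qquad\|\widehat H^\sharp\widehat H\|\le1,\qquad\|\widehat H\widehat H^\sharp\widehat H-\widehat H\|\le\eta .
$$
By (18) and (21), $L$ is within $2\eta$ of the block row $(\widehat H,0,0)$, and $R$ is within $2\eta$ of the corresponding block column. Expand $R\widehat H^\sharp L$ accordingly. The main term is within $2\eta$ of $H\oplus0\oplus0$. Each of the two mixed terms has norm at most $2\eta$, and the last term has norm at most $4\eta$. The errors sum to $13\eta$.

For one arc, the left side of (24) is at most $\Lambda_1+1$. For longer intervals, the zero blocks of the $\Omega$'s remove all the $\Xi$'s. Two arcs give at most $4\Lambda_1^2$, since $\|\Omega_j\|\le4$. For three or more arcs, the nonzero block of the product is
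$$
Y_i(x_i)\,(\mathbf M'_i\Phi_{i+1})\,\big[\mathsf E_{i+1}(x_{i+1})\Phi_{i+2}\cdots\mathsf E_{j-1}(x_{j-1})\big]\,(\Phi_j\mathbf M_j)\,Y_j(x_j).
$$
The matrices in square brackets represent the elements of a POVM on $\mathcal H\otimes\mathcal H$. The Frobenius norm of each is at most the trace of that element, and these traces sum to $D^2$. The two factors in parentheses have norm at most $\sqrt2$ by (21). So the sum is at most $2D^2\Lambda_1^2$. $\square$

Write $\widehat\Omega_i=\Omega_i+(\widehat\Omega_i-\Omega_i)$ and expand the second product in (23). A term with $r\ge1$ differences cuts the ring into $r$ disjoint intervals of the form (24). Its absolute value, summed over $x$, is at most $(13\eta\Lambda_2)^r$. Since $13\eta\Lambda_2p\le\epsilon/(4n)$,
$$
\sum_x|\widehat P(x)-P_U(x)|\le(1+13\eta\Lambda_2)^p-1\le\frac\epsilon{2n}.
$$
This proves (16).

### 4.4 A generator and an evaluator

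The function $\widehat P$ may take negative values. We remove them by sequential truncation, following [BMS17].

*Proof of Theorem 7.* For a prefix $x$ and a symbol $y\in\mathsf A$, let $\widehat P(xy)$ denote the corresponding marginal. Define $\widetilde P(y\mid x)$ to be proportional to $\max\{\widehat P(xy),0\}$, and uniform if all four values vanish. These conditional probabilities define a distribution $\widetilde P$ that can be evaluated and sampled in the stated time.

Taking positive parts does not increase the distance to a nonnegative vector. Normalizing costs at most a factor of two. Hence, for every prefix $x$,
$$
P_U(x)\sum_y\big|P_U(y\mid x)-\widetilde P(y\mid x)\big|\le2\sum_y\big|P_U(xy)-\widehat P(xy)\big|.
$$
Replace the $N$ conditional distributions one at a time. Marginalization does not increase the $\ell_1$ distance, so (16) gives
$$
\mathrm d_{\mathrm{TV}}(P_U,\widetilde P)\le N\cdot\frac{\epsilon}{2n}=\frac\epsilon4 .
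$$
The remaining slack covers sampling with finitely many random bits. The statement for samples follows from Hoeffding's inequality, after replacing $\delta$ by $\delta/2$. $\square$

## Appendix A: Moment calculations

### A.1 Domain walls

Put $\theta=(4/5)^{d-1}$. For a set $J$ of sites on a ring, let $\partial J$ be the set of edges with exactly one endpoint in $J$. The next proof separates surviving from annihilating domain walls, as in [BCG21, DHB22].

**Lemma 11:** *For a depth-$d$ Haar random brickwork circuit on a ring of $r\ge2$ sites, and any Pauli string $Q$,*
$$
\mathbf E\,\langle0|U^\dagger QU|0\rangle^2\le\sum_{J\supseteq\operatorname{supp}Q}\theta^{|\partial J|}\,4^{-|J|}.
$$

*Proof.* After layer $t$, the average of two copies of the state has the form $16^{-r}\sum_Jc_t(J)S_J$. Here $S_J$ swaps the two copies of the outputs of the gates $g_{j,t}$ with $j\in J$. Each first-layer gate produces $(I+S)/20$, so $c_1(J)=(4/5)^r$.

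Averaging a later gate fixes the identity and the full swap. It maps a swap of just one input qubit to $\frac25(I+S)$. Thus $c_d(J)$ is a sum of positive weights over histories $J_1,\dots,J_d=J$. In each step, every wall moves left or right with weight $2/5$, and two walls that meet annihilate.

Given a history ending in $J$, delete the paths of the $|\partial J|$ walls that survive to the end. The remaining paths define a unique history ending in $\varnothing$. The original history is determined by this one, the deleted paths and $J$, and its weight factorizes accordingly.

A surviving wall with a given endpoint has at most $2^{d-1}$ possible paths, each of weight $(2/5)^{d-1}$. Hence $c_d(J)\le c_d(\varnothing)\,\theta^{|\partial J|}$. Taking the trace of the averaged state gives $\sum_Jc_d(J)4^{-|J|}=1$, so $c_d(\varnothing)\le1$.

Finally, $16^{-r}\operatorname{tr}[(Q\otimes Q)S_J]$ equals $4^{-|J|}$ if $\operatorname{supp}Q\subseteq J$, and zero otherwise. $\square$

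**Remark 3** (Failure of Markov approximations)**:** Let $W$ be any set of sites on the ring. The $\chi^2$-divergence of the marginal on $W$ from uniform is the sum of $\langle0|U^\dagger ZU|0\rangle^2$ over the strings $Z\ne I$ supported in $W$. By Lemma 11, its expectation is at most
$$
\sum_{J\ne\varnothing}\theta^{|\partial J|}4^{-|J\setminus W|}\le4^{-(N-|W|)}+2\big((1+\theta)^N-1\big).
$$
Suppose that $N^3\theta\to0$, which holds at a sufficiently large logarithmic depth. Build a Markov chain from the exact marginals on windows of at most $N/2$ sites. Replacing its conditional distributions by uniform ones, one at a time, shows that its expected distance from uniform is $o(1)$. The expected distance of $P_U$ from uniform is at least $1/4$ [AC17; NIS+25, Section 5.2]. So this Markov chain has expected error at least $1/4-o(1)$.

### A.2 Proof of Lemma 1

Haar invariance of the last layer shows that $e(Q)$ depends only on the support. Put $\nu=(1+15\lambda)/4\in[0.96,1]$.

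**The case $e(Q)=\mathbf E\langle Q\rangle^2$.** Close $W$ and its preceding block into a ring of $r=m+d\le(k+1)d$ sites. This does not change the backward light cone of $W$. For $d\ge d_0$,
$$
\sum_J(\theta\nu^{-d})^{|\partial J|}\le2(1+\theta\nu^{-d})^r\le3,\tag{25}
$$
because $\theta\nu^{-d}\le\frac54(5/6)^d$. For each $J$,
$$
4^{-|J|}\sum_{\operatorname{supp}Q\subseteq J\cap W}\lambda^{|Q|}\le\nu^{|J\cap W|}.
$$
At $\lambda=1/5$ we have $\nu=1$, so Lemma 11 and (25) give the first bound in (4).

For connected strings, only sets $J$ that meet every block contribute. Each block is then either contained in $J$ or has a wall in its interior. Hence $|J\cap W|\ge m-d|\partial J|$, and
$$
\sum_{Q\text{ connected}}\lambda^{|Q|}e(Q)\le\nu^m\sum_J(\theta\nu^{-d})^{|\partial J|}\le3\nu^m .
$$

**The case $e(Q)=\mathbf E\|T_Q\|_F^2$.** Summing over the $D^2$ Pauli operators $Q'$ on the outgoing memory,
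$$
\|T_Q\|_F^2=\sum_{Q'}D^{-1}\|V^\dagger(Q\otimes Q')V\|_2^2 .
$$
We evaluate the expectation of a summand with the Pauli Markov chain. Averaging a gate maps two copies of a non-identity Pauli operator to the uniform mixture over all 15 such pairs.

To couple these chains, give each gate an independent uniform label among the 15 non-identity Pauli operators on its inputs. Propagate $Q\otimes Q'$ backwards. A gate is *active* if it receives a non-identity operator on its outputs. An active gate emits its label, and an inactive gate emits the identity. The expected summand is the probability that every active first-layer gate has a diagonal label.

With the labels fixed, shrinking the initial support can only shrink the set of active gates. It therefore cannot decrease this probability. Remove $Q'$, and remove the part of $Q$ on the first block, leaving a string $Q^-$. By (2), $V^\dagger(Q^-\otimes I)V=\langle Q^-\rangle I$. Thus
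$$
\mathbf E\|T_Q\|_F^2\le D^2\,\mathbf E\langle Q^-\rangle^2 .
$$
Summing the weights on the first block gives at most $(1+15\lambda)^d=(4\nu)^d$. Apply the previous case to the other $b-1$ blocks; if there are none, their sum equals 1. The connected sum is at most
$$
D^2(4\nu)^d\cdot3\nu^{m-d}\le3\cdot16^d\nu^m .
$$
The unrestricted sum at $\lambda=1/5$ is bounded in the same way. $\square$
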